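# Extrapolation in Constrained Monotonic Neural Networks: Convexity Returns at Infinity

Claude

*Autonomous unpublished manuscript*

## Abstract

MLPs with non-negative weights approximate every continuous monotonic function on a compact set, and unbounded activations have been proposed so that they can also follow the trend of the data outside that set. We determine which trends they can follow, measuring the error on all of $\mathbb R^d$ relative to $1+|x|$. For tame activations, a family containing the standard ones, we give a necessary and sufficient condition on the trend, allowing arbitrary depth and width. On the positive orthant, the condition forces convexity in logarithmic coordinates. For instance, the best possible error for the positive part of $\min(x_1,x_2)$ is exactly $3-2\sqrt2$. Four hidden layers built from one convex activation and its reflection reach every trend that meets the condition. For the activation switch with ReLU-like activations, we characterize a smaller class of trends and reach all of it with three hidden layers. Finally, the obstruction disappears with min-max gates, or with a single activation that is not tame.

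## 1. Introduction

A simple way to make an MLP monotonic is to combine non-negative weights with monotonic activations. If the activations are convex, so is the network, and for a long time universality was therefore obtained with bounded activations. Sartor et al. (2025) removed this restriction. They proved that three hidden layers saturating on alternating sides are universal, and they introduced the *activation switch*, which makes an activation and its point reflection available in every layer.

One motivation for their work is extrapolation. Their opening figure contrasts a bounded network, which flattens outside the data, with a ReLU switch network, which keeps following the trend. Their theorems, however, concern finite sets of points. This leaves a natural question: **which trends can a monotonic MLP extrapolate?**

With one input, it can extrapolate every trend of linear growth. With several inputs, a form of the convexity restriction reappears. The universal constructions express a conjunction of inputs through a neuron that is bounded above, and far from the origin such neurons become negligible next to the neurons that grow. Our contributions are the following.

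1. We characterize the functions that constrained MLPs with tame activations can extrapolate. A single explicit activation and four hidden layers suffice for all of them (Theorem 3.5).
2. We characterize the functions that the activation switch can extrapolate with ReLU, ELU, SELU, CELU or softplus. Three hidden layers suffice for all of them. With sigmoid, tanh or the exponential, no non-zero trend is possible (Theorem 4.2).
3. We show that min-max gates, or one activation that is not tame, extrapolate every trend (Theorem 5.1). We also compute the optimal errors for the minimum function in every dimension (Proposition 6.1).

## 2. Related work

### 2.1 Monotonic networks

Universality on compact sets was proved by Sill (1997) for min-max networks and by Daniels and Velikova (2010) for constrained MLPs whose depth grows with the dimension. Mikulincer and Reichman (2022) reduced the depth to three hidden threshold layers. Runje and Shankaranarayana (2023) introduced reflected activations, and Sartor et al. (2025) showed that bounded ones can be dropped.

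The closest negative result is due to Bakaev et al. (2025). They observe that a ReLU network with non-negative weights is affine once all inputs are large, and they also prove that it cannot approximate the maximum on the unit square. Reflected neurons remove the second limitation. The first observation carries over to them, and it accounts for the linearity on the positive orthant in Section 4. We go beyond it by treating all directions and all tame activations, with conditions that are also sufficient.

### 2.2 Approximation on unbounded domains

We take our norm from Hatano et al. (2020), who proved that unconstrained ReLU networks are universal for it in one dimension. For unconstrained weights, Bamberger et al. (2023) study homogeneous targets, van Nuland (2024) studies uniform approximation on $\mathbb R^d$, and Xu et al. (2021) study the extrapolation produced by training.

Sums preserve convexity in logarithmic coordinates (Kingman, 1961), and Calafiore et al. (2018) approximate functions with this convexity on compact sets by soft maxima of monomials. We borrow that device for the last layers of one construction. In their work the convexity is built into the model. Here it emerges in models that are universal on compact sets.

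## 3. Trends of monotone MLPs

Vectors are ordered coordinatewise, and "monotonic" means non-decreasing. We write
$$|x|=\max_i|x_i|,\qquad \omega(x)=1+|x|,\qquad t^+=\max(t,0),\qquad t^-=\min(t,0).$$
The point reflection of a function $u$ is $u'(x)=-u(-x)$. Derivatives are denoted by a dot. A function $h$ is *homogeneous* if $h(tx)=th(x)$ for all $t>0$.

A *constrained MLP* has non-negative weights, arbitrary biases, at least one hidden layer and an affine output. Each hidden neuron has its own monotonic activation $\mathbb R\to\mathbb R$. It is a *$\sigma$-network* if each activation is $\sigma$ or $\sigma'$. The $\sigma$-networks of a given depth are closed under non-negative combinations and reflection.

The post-activation switch of Sartor et al. (2025) is the layer
$$W^+\sigma(z)+W^-\sigma(-z)+b=W^+\sigma(z)+(-W^-)\,\sigma'(z)+b.$$
Hence $L$ such layers, placed after a non-negative affine layer, compute exactly the $\sigma$-networks with $L$ hidden layers. Their pre-activation switch also produces $\sigma$-networks.

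**Definition 3.1.** A continuous $f:\mathbb R^d\to\mathbb R$ has *trend* $h$ if $h$ is continuous and homogeneous and $f(x)-h(x)=o(|x|)$ as $|x|\to\infty$. A *target* is a continuous monotonic function with a trend. A class of networks *extrapolates* $f$ if it contains networks $g$ for which
$$\|f-g\|:=\sup_{x\in\mathbb R^d}\frac{|f(x)-g(x)|}{\omega(x)}$$
is arbitrarily small.

The trend of a target is monotonic, since $h(x)=\lim_{t\to\infty}f(tx)/t$.

### 3.1 Known universal architectures are bounded

An activation saturates left if it is bounded below, and right if it is bounded above.

**Proposition 3.2.** *If all activations in one layer of a constrained MLP saturate left, and all activations in another saturate right, then the network is bounded.*

*Proof.* The output of the first of these layers is bounded below by a fixed vector, and the remaining layers form a monotonic map. This bounds the network from below. The other layer bounds it from above. ∎

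Thus the alternating networks in Theorem 3.5 of Sartor et al. (2025) are bounded, even when their activations are not. The switch avoids this by using both saturation sides within each layer.

### 3.2 Extrapolation theorem for tame activations

**Definition 3.3.** A constrained MLP is *tame* if its activations are all definable in one o-minimal expansion of the real field.

By Wilkie (1996), this includes all activations given piecewise, with finitely many pieces, by formulas in arithmetic operations, powers, $\exp$ and $\log$. In particular, it includes every monotonic activation listed by Sartor et al. (2025).

We only use the following facts (van den Dries, 1998). Definable functions are closed under arithmetic operations, composition and differentiation. A definable function of $t>0$ is $C^2$ and of constant sign for large $t$, and has a limit in $[-\infty,+\infty]$ as $t\to\infty$.

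For $p\in\mathbb R^d$, let $\Delta(p)$ be the set of probability vectors supported on $\{i:p_i>0\}$. For $a\in\Delta(p)$ and $y\ge p$, put
$$(y/p)^a=\prod_{i:\,a_i>0}(y_i/p_i)^{a_i}\ge1.$$

**Definition 3.4.** A trend $h$ has *power minorants* if, for every $p$ with $h(p)>0$, there is $a\in\Delta(p)$ such that
$$h(y)\ge h(p)\,(y/p)^a\qquad\text{for all }y\ge p.\tag{1}$$

We will also need the convex activation
$$\tau(t)=\begin{cases}e^t-1,&t\ge0,\\-\log(1-t),&t\le0,\end{cases}\qquad\text{with}\qquad\tau'(t)=\begin{cases}\log(1+t),&t\ge0,\\1-e^{-t},&t\le0.\end{cases}$$
Its reflection is its inverse. Our main result is the following.

**Theorem 3.5.** *For a target $f$ with trend $h$, the following are equivalent:*

1. *tame MLPs of arbitrary depth and width extrapolate $f$;*
2. *both $h$ and $h'$ have power minorants;*
3. *$\tau$-networks with four hidden layers extrapolate $f$.*

The first step is to prove a version of (1) for each network. No assumption on its rate of growth is needed, and skip connections may be allowed.

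**Lemma 3.6.** *Let $g$ be a tame MLP with $g(tp)\to+\infty$ as $t\to\infty$. There is $a\in\Delta(p)$ such that, whenever $y\ge p$ and $1<\lambda<(y/p)^a$,*
$$g(ty)\ge g(\lambda tp)\qquad\text{for all large }t.$$

*Proof.* Fix $p$. We prove the statement by induction for every function computed inside the network.

If the input $x_i$ tends to $+\infty$ along $tp$, then $p_i>0$ and $a=e_i$ works. If $\sigma(u(tp))\to+\infty$, then $u(tp)\to+\infty$, because $\sigma$ is monotonic and finite everywhere. The vector that works for $u$ then works for $\sigma\circ u$. Positive factors and biases have no effect either.

It remains to treat a sum $u=\sum_ku_k$ with $u(tp)\to+\infty$. Let $\varphi_k(t)=u_k(tp)$ and $I=\{k:\varphi_k\to+\infty\}$. Every $\varphi_k$ has a limit, so $I\ne\emptyset$. Put
$$\Phi=\sum_{k\in I}\varphi_k,\qquad\psi(t)=t\,\dot\Phi(t).$$
For $k\in I$, the derivative $\dot\varphi_k$ is eventually positive. Hence $\psi$ is eventually positive, and the numbers $c_k=\lim\dot\varphi_k/\dot\Phi$, $k\in I$, form a probability vector. For $k\notin I$ the same limit is at most $0$, since otherwise $\varphi_k\to+\infty$. For these indices set $c_k=0$.

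Next, $\lim t\dot\psi/\psi\ge0$. Otherwise $\psi=O(t^{-\eta})$ for some $\eta>0$, and $\Phi=\int\psi\,dt/t$ would be bounded. Consequently, uniformly for $s/t$ in a compact subset of $(0,\infty)$,
$$\psi(s)\ge(1-o(1))\psi(t)\ \text{ if }s\ge t,\qquad\psi(s)\le(1+o(1))\psi(t)\ \text{ if }s\le t.$$
Integrating $\dot\varphi_k(s)=(\dot\varphi_k/\dot\Phi)(s)\,\psi(s)/s$ gives
$$\varphi_k(rt)-\varphi_k(t)\ge\big(c_k\log r-o(1)\big)\psi(t).\tag{2}$$
This holds for each fixed $r>0$ when $k\in I$, and for each fixed $0<r\le1$ when $k\notin I$.

For $k\in I$, let $a^{(k)}$ be given by induction, and define $a=\sum_{k\in I}c_ka^{(k)}$. Take $y\ge p$ and $1<\lambda<(y/p)^a$. Set $\lambda_k=1$ if $k\notin I$ or $(y/p)^{a^{(k)}}=1$. For the other indices, choose $1<\lambda_k<(y/p)^{a^{(k)}}$ so that $\prod_k\lambda_k^{c_k}>\lambda$.

Monotonicity in the first case, and induction in the second, give $u_k(ty)\ge\varphi_k(\lambda_kt)$ for large $t$. Applying (2) at $\lambda t$ with $r=\lambda_k/\lambda$, we obtain
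$$u(ty)-u(\lambda tp)\ge\Big(\sum_kc_k\log\frac{\lambda_k}{\lambda}-o(1)\Big)\psi(\lambda t),$$
which is eventually positive. ∎

The second step is to cover $\mathbb R^d$ with regions that a first layer can detect. For $q$ with a positive coordinate, define
$$\mu_q(x)=\min_{i:\,q_i>0}\frac{x_i}{q_i},\qquad L_q=\{x_i:q_i\ge0\}\cup\Big\{\frac{x_i}{q_i}-\frac{x_j}{q_j}:q_i>0>q_j\Big\}.$$
Each linear form $\ell\in L_q$ has non-negative coefficients, with $\ell(q)\ge0$ and $\ell(\mathbf 1)>0$. Checking one coordinate at a time shows that
$$\ell(x)\ge0\ \text{ for all }\ell\in L_q\quad\Longrightarrow\quad x\ge\mu_q(x)\,q.\tag{3}$$

**Lemma 3.7.** *Let $f\ge0$ be a target with trend $h$, and let $\varepsilon>0$. For each $q$ with $h(q)>0$, let $m_q\ge0$ be continuous, monotonic and homogeneous, with $m_q(q)=h(q)$ and $m_q(y)\le h(y)$ for $y\ge q$.*

*Then there are $\delta>0$ and finitely many pairs $(m,L)$, where $m$ is a positive constant or some $m_q$, and $L$ is a finite set of monotonic affine functions, such that:*

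*(a) for each pair, $m\le f+\varepsilon\omega$ wherever all $\ell\in L$ are positive;*

*(b) at each point where $f\ge\varepsilon\omega$, some pair has $m\ge f-\varepsilon\omega$ and $\ell\ge\delta\omega$ for all $\ell\in L$.*

*Proof.* Identify $\mathbb R^d$ with the open cube $(-1,1)^d$ through $x\mapsto x/\omega(x)$. If $u$ has a trend, then $u/\omega$ extends continuously to the closed cube, where its boundary values are those of the trend. This applies to $f$, to $m_q$ and to affine functions. The subset $Z=\{f/\omega\ge\varepsilon\}$ of the closed cube is compact. It therefore suffices to find, for each point of $Z$, a pair that satisfies (a) and has $m/\omega>f/\omega-\varepsilon$ and all $\ell/\omega>0$ at that point.

For an interior point, corresponding to $p\in\mathbb R^d$, take $q=p-\eta\mathbf 1$ with $\eta>0$ so small that $f(q)>f(p)-\varepsilon$. Use $m=f(q)$ and $L=\{x_i-q_i:i\le d\}$.

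For a boundary point $p$, take $q=p-\eta\mathbf 1$ with $\eta>0$ and $h(q)>h(p)-\varepsilon\ge0$. Some $q_i$ is then positive. Choose $R>0$ such that $|f-h|\le\varepsilon|x|$ for $|x|>R$, and use $m=m_q$ and $L=L_q\cup\{x_i-R\}$. The strict inequalities at $p$ hold by construction. If all $\ell\in L$ are positive at $x$, then $|x|>R$ and $\mu_q(x)>0$, and (3) gives $x/\mu_q(x)\ge q$. By homogeneity, $m_q(x)\le h(x)\le f(x)+\varepsilon|x|$. ∎

With these two lemmas we can prove the theorem.

*Proof of Theorem 3.5.* Since $\tau$-networks are tame, 3 implies 1.

**1 implies 2.** Let $\varepsilon_n=\|f-g_n\|\to0$ and $h(p)>0$. For large $n$ we have $g_n(tp)\to+\infty$, so Lemma 3.6 gives $a_n\in\Delta(p)$. Pass to a subsequence with $a_n\to a$.

Let $y\ge p$. If $(y/p)^a=1$, then (1) is monotonicity. Otherwise take $1<\lambda<(y/p)^a$. For large $n$, divide the conclusion of the lemma by $t$ and let $t\to\infty$:
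$$h(y)+\varepsilon_n|y|\ge\lambda\big(h(p)-\varepsilon_n|p|\big).$$
Letting $n\to\infty$ and then $\lambda\to(y/p)^a$ proves (1). The networks $g_n'$ give the same conclusion for $h'$.

**2 implies 3.** Since $f=f^++((f')^+)'$, it suffices to treat a target $f\ge0$ whose trend has power minorants. Apply Lemma 3.7 with $m_q(x)=h(q)\prod_{a_i>0}(x_i^+/q_i)^{a_i}$, where $a$ is given by (1) at $q$. If there are no pairs, the zero network has error at most $\varepsilon$. Otherwise we build the network layer by layer. All $o(1)$ terms below are uniform in $x$.

**Layer 1.** Write a pair $(m,L)$ as $m=c\prod_{a_i>0}(x_i^+)^{a_i}$, where $c>0$ and $a$ is zero or a probability vector. For large $n$, let $\theta=\#L/n$ and
$$v(x)=(1-\theta)\Big(\log c+\sum_ia_i\big(\tau'(nx_i)-\log n\big)\Big)+\frac1n\sum_{\ell\in L}\tau'\big(n^2\ell(x)-n\big).$$
This is a bias plus a non-negative combination of first-layer neurons. We have
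$$\frac{e^v}{\omega}=\Big(\frac{\tilde m}{\omega}\Big)^{1-\theta}\prod_{\ell\in L}\gamma_\ell,\qquad\tilde m=c\prod_i\Big(\frac{e^{\tau'(nx_i)}}n\Big)^{a_i},\qquad\gamma_\ell=\Big(\frac{e^{\tau'(n^2\ell-n)}}{\omega}\Big)^{1/n}.$$

The quantity $e^{\tau'(nx_i)}/n$ lies between $x_i^+$ and $x_i^++1/n$. Homogeneity and uniform continuity on compact sets give $\tilde m/\omega=m/\omega+o(1)$; when $a=0$ we simply have $\tilde m=m$. Since $m/\omega$ is bounded, also $(\tilde m/\omega)^{1-\theta}=m/\omega+o(1)$. The remaining factors satisfy:

- $\gamma_\ell\le1+o(1)$ everywhere, because $e^{\tau'(s)}\le1+s^+$;
- $\gamma_\ell\le e^{(1-e^n)/n}=o(1)$ where $\ell\le0$;
- $\gamma_\ell\ge1$ where $\ell\ge\delta\omega$, once $n$ is large.

Let $v_1,\dots,v_K$ correspond to the pairs, and put $E=\max_ke^{v_k}>0$. Property (a) gives $E\le f+(\varepsilon+o(1))\omega$, and (b) gives $E\ge f-(\varepsilon+o(1))\omega$. Fix $n$ with $\|E-f\|\le2\varepsilon$. Since $\tau'(s)\ge-e^{|s|}$, there is then a constant $C>0$ with $v_k\ge-e^{C\omega}$ for all $k$.

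**Layers 2 to 4.** These layers form a soft maximum. For a large integer $N\ge K$, define
$$S=\frac1N\sum_{k=1}^K\tau\big(N(v_k+\log N)\big),\qquad g=\frac1N\,\tau\Big(\frac{\tau'(S)}N\Big).$$
When $S\ge0$, we have $g=((1+S)^{1/N}-1)/N$. When $S<0$, we have $S/N\le g<0$, because $\tau'=\tau^{-1}$.

The inequality $\tau(s)\le e^s$ gives $S\le(NE)^N$, and hence $g\le E$.

Each $\tau$ in the sum is at least $-\log(2N)-C\omega$. For large $N$, the negative terms therefore contribute at least $-\omega$ to $S$, so $g\ge-\omega/N$ everywhere. This settles the points with $E<\varepsilon\omega$. Where $E\ge\varepsilon\omega$, and for $N\varepsilon\ge2$, we have $(NE)^N\ge2N\omega$. Thus
$$1+S\ge\frac{(NE)^N}N-\omega\ge\frac{(NE)^N}{2N}\ge1,$$
and $g\ge(2N)^{-1/N}E-1/N$. Since $E/\omega$ is bounded, $\|g-E\|\le2\varepsilon$ for large $N$. Hence $\|g-f\|\le4\varepsilon$. ∎

On the positive orthant, the condition takes a familiar form.

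**Corollary 3.8.** *If tame MLPs extrapolate a target with trend $h$, then either $h=0$ on $(0,\infty)^d$, or $z\mapsto\log h(e^{z_1},\dots,e^{z_d})$ is convex.*

*Proof.* If $h(\mathbf 1)=0$, then $h$ vanishes on the orthant. Otherwise it is positive there. Both sides of (1) are homogeneous in $y$, so for $p>0$ the inequality extends to all $y>0$. Taking logarithms gives a supporting affine function at every point. ∎

## 4. Extrapolation with the activation switch

The activation $\tau$ saturates on neither side. We now turn to the saturating activations for which the switch was designed. Exchanging $\sigma$ and $\sigma'$ if necessary, we may assume saturation on the left.

**Definition 4.1.** A function $h$ has *monotonic rates* if
$$h(x)=\sum_{i=1}^d|x_i|\,c_i(x),$$
where each $c_i:\mathbb R^d\to\mathbb R$ is monotonic, satisfies $c_i(tx)=c_i(x)$ for $t>0$, and vanishes when $x_i=0$. The $c_i$ need not be continuous.

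In words, the output can be divided among the inputs so that raising one input never lowers the contribution per unit of any input. This resembles the population monotonic allocation schemes of cooperative game theory (Sprumont, 1990).

Of any two points in $(0,\infty)^d$, each dominates a positive multiple of the other. The rates are therefore constant there, and $h$ is linear there. The same holds on the negative orthant.

**Theorem 4.2.** *Let $\sigma$ be monotonic and left-saturating, with $\sigma(t)/t\to\kappa\in[0,\infty]$ as $t\to\infty$. Let $f$ be a target with trend $h$.*

1. *If $0<\kappa<\infty$, then $\sigma$-networks extrapolate $f$ if and only if $h$ has monotonic rates. In that case, three hidden layers suffice.*
2. *If $\kappa=0$, or if $\kappa=\infty$ and $\sigma$ is tame, then $\sigma$-networks extrapolate $f$ only if $h=0$.*

The first step shows that every layer preserves monotonic rates.

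**Lemma 4.3.** *The functions with monotonic rates include the coordinates. They are closed under non-negative combinations, the maps $h\mapsto h^\pm$, and finite pointwise limits.*

*Proof.* We have $x_i=|x_i|\operatorname{sign}(x_i)$. Closure under non-negative combinations and reflection is immediate.

Each $c_i$ is non-negative where $x_i\ge0$ and non-positive where $x_i\le0$. Hence $h=P+M$, where
$$P=\sum_i|x_i|c_i^+\ge0,\qquad M=\sum_i|x_i|c_i^-\le0$$
are both monotonic and homogeneous. Let $\rho=(1+M/P)^+$ where $P>0$, and $\rho=0$ elsewhere. This function is non-negative, monotonic and invariant under scaling. Since $h^+=\rho P$, the functions $\rho c_i^+$ are rates for $h^+$. Reflection handles $h^-$.

Finally,
$$h(-\mathbf 1)\le c_i(-\mathbf 1)\le c_i(x)\le c_i(\mathbf 1)\le h(\mathbf 1).$$
The rates of a pointwise convergent sequence are thus uniformly bounded. By Tychonoff's theorem they have a cluster point for pointwise convergence, and all conditions of Definition 4.1 pass to it. ∎

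The second step realizes any such trend in three layers. Recall that a ReLU-network may use both $t^+$ and $t^-$. It can carry a value across a layer as $t=t^++t^-$.

**Lemma 4.4.** *If $h$ is continuous and has monotonic rates, then for every $\varepsilon>0$ there is a ReLU-network $H$ with three hidden layers and no biases such that $|H(x)-h(x)|\le\varepsilon|x|$.*

*Proof.* We first interpolate $h$ on a finite set $X$ whose points have no zero coordinates. Using sums and reflection, it suffices to interpolate $|x_i|c_i^+$. On $X$, this is a non-negative combination of functions $x_i\mathbb 1_A(x)$, where $A=\{c_i\ge s\}$ for some $s>0$ and $A\cap X\ne\emptyset$. The set $A$ lies in $\{x_i>0\}$ and is closed under positive scaling and under increasing coordinates. In particular, it contains $(0,\infty)^d$.

Take $p\in X\cap A$ and $q\in X\setminus A$. If all $\ell\in L_p$ were non-negative at $q$, then $\mu_p(q)>0$, and (3) would give $q\in A$. So some $\ell\in L_p$ has $\ell(q)<0\le\ell(p)$. Adding a small positive multiple of $x_i$ gives a monotonic linear form with $\ell_{pq}(q)<0<\ell_{pq}(p)$. For large $\Lambda$, consider
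$$\Bigg(x_i+\Lambda\sum_{q\in X\setminus A}\Big(\sum_jx_j^-+\Lambda\sum_{p\in X\cap A}\ell_{pq}(x)^+\Big)^{-}\Bigg)^{+}.$$
At a point of $X\cap A$, every term of the sum over $q$ vanishes, and the value is $x_i$. At $q\in X\setminus A$, the term indexed by $q$ equals $\sum_jq_j^-<0$ and the others are non-positive, so the value is $0$.

Now let $X$ be a fine grid surrounding $[-1,1]^d$ and avoiding zero coordinates. Both $H$ and $h$ are monotonic, so on each cell they lie between the values of $h$ at its lowest and highest corners. Thus $|H-h|\le\varepsilon$ on $[-1,1]^d$, and homogeneity concludes the proof. ∎

The third step treats bounded targets. It is the interpolation argument of Mikulincer and Reichman (2022) and Sartor et al. (2025), written so that the range of the network is controlled everywhere.

**Lemma 4.5.** *ReLU-networks with three hidden layers extrapolate every bounded target $B$.*

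*Proof.* Let $X$ be a grid of $[-T,T]^d$, and let $s_0<\dots<s_J$ be the values of $B$ on $X$. Define
$$g(x)=s_0+\sum_{j=1}^J(s_j-s_{j-1})\Bigg(1+\sum_{q\in X:\,B(q)<s_j}\Big(\Lambda\sum_i(x_i-q_i)^+-1\Big)^-\Bigg)^+.$$
The $j$-th outer bracket always lies in $[0,1]$. For large $\Lambda$ and $x\in X$, it equals $1$ if $B(x)\ge s_j$ and $0$ otherwise. Hence $g=B$ on $X$, and a fine grid makes the error on the cube small, as in Lemma 4.4. Outside the cube, $|g-B|/\omega\le(\sup B-\inf B)/(1+T)$, which is small for large $T$. ∎

*Proof of Theorem 4.2.*

**Part 1, necessity.** For a $\sigma$-network $g$, induction on the layers shows that $g_\infty(x)=\lim_{t\to\infty}g(tx)/t$ exists. It is computed by deleting the biases and replacing $\sigma,\sigma'$ with $\kappa t^+,\kappa t^-$. By Lemma 4.3, it has monotonic rates. Since $|g_\infty(x)-h(x)|\le\|g-f\|\,|x|$, the same lemma applies to $h$.

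**Part 1, sufficiency.** The functions $\sigma(nt)/(\kappa n)$ converge to $t^+$ in $\|\cdot\|$, and their reflections converge to $t^-$. For any Lipschitz function $\phi$,
$$|\tilde\phi(\tilde u)-\phi(u)|\le\|\tilde\phi-\phi\|\,(1+|\tilde u|)+\operatorname{Lip}(\phi)\,|\tilde u-u|.\tag{4}$$
Applying (4) layer by layer shows that every ReLU-network is a limit of $\sigma$-networks of the same depth. We may therefore assume that $\sigma$ is ReLU.

Take $H$ from Lemma 4.4 and write $H=\sum_ku_k^++\sum_kv_k^-$, where $u_k,v_k$ are pre-activations of the third layer. For $R>0$, let
$$H_R=\sum_k(u_k-R)^++\sum_k(v_k+R)^-,\qquad D=H-H_R.$$
The function $D$ is bounded, continuous and monotonic. Choose the constants in this order:

- $T_0$ such that $|f-H|\le2\varepsilon|x|$ for $|x|\ge T_0$;
- $r$ such that $|f|,|H|\le r$ for $|x|\le T_0$;
- $T=\max(T_0,r/\varepsilon)$, and then $R$ such that $H_R=0$ for $|x|\le T$.

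Let $\pi$ clip its argument to $[-r,r]$. Both $\pi(t)$ and $t-\pi(t)$ are monotonic and $1$-Lipschitz. Thus $B=\pi(f)+D-\pi(D)$ is a bounded target, and
$$B+H_R-f=\big(H-\pi(D)\big)-\big(f-\pi(f)\big).$$
For $|x|\le T$ we have $D=H$. The right side therefore vanishes for $|x|\le T_0$, and its absolute value is at most $2\varepsilon|x|$ for $T_0\le|x|\le T$. Beyond $T$, its absolute value is at most $2\varepsilon|x|+2r\le4\varepsilon|x|$. Adding $H_R$ to a network that approximates $B$, as given by Lemma 4.5, completes the construction.

**Part 2.** If $\kappa=0$, every $\sigma$-network is $o(|x|)$, so $h=0$.

If $\kappa=\infty$ and $\sigma$ is tame, then $\dot\sigma(t)\to\infty$. Let $u$ be a pre-activation or the output, and suppose that $u(tp)\to+\infty$. We claim that
$$\frac{u(t(p+\mathbf 1))-u(tp)}t$$
is a positive constant in the first layer, and tends to infinity in all later layers.

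The first case is clear. In a later layer, some summand of $u$ tends to $+\infty$ along $tp$. Since $\sigma'$ is bounded above, this summand is a positive multiple of $\sigma(v)$ with $v(tp)\to+\infty$. By induction, the increment of $v$ is eventually at least a positive multiple of $t$. The increment of $\sigma(v)$ is then superlinear, and the other summands have non-negative increments. This proves the claim.

A $\sigma$-network of finite norm therefore tends to $+\infty$ along no ray. Hence $h\le0$, and reflection gives $h\ge0$. ∎

## 5. Addressing the obstruction

Theorem 3.5 assumes that activations act on one number at a time and that they are tame. Dropping either assumption makes every trend reachable.

A *min-max network* is a finite minimum of finite maxima of monotonic affine functions (Sill, 1997). Let $Q$ be the activation that rounds $t>0$ down to an integer power of $4$ and equals $0$ for $t\le0$. It is monotonic and left-saturating, but it has infinitely many jumps and is not tame.

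**Theorem 5.1.** *Every target is extrapolated by min-max networks, and also by $Q$-networks of unrestricted depth.*

*Proof.* By distributivity, min-max networks are closed under minima, maxima, sums and reflection. As before, we may assume $f\ge0$.

The functions $m_q=h(q)\mu_q^+$ satisfy the hypotheses of Lemma 3.7. Indeed, $y\ge q$ implies $y\ge\mu_q(y)q$ by (3), and hence $h(y)\ge m_q(y)$. With the resulting pairs, define
$$g=\max\Big(0,\ \max_{(m,L)}\min\big(m,\ \Lambda\min_{\ell\in L}\ell\big)\Big).$$
Property (a) gives $g\le f+\varepsilon\omega$. If $\Lambda\delta\ge\|m\|$ for every pair, property (b) gives $g\ge f-\varepsilon\omega$.

Appendix A shows that $Q$-networks extrapolate every min-max network, which proves the second claim. ∎

## 6. Examples

Let $d\ge2$. The geometric mean $G(x)=(\prod_ix_i^+)^{1/d}$ and the function $\max_ix_i^+$ have power minorants, and their reflections are non-positive. Neither is linear on the positive orthant. They are therefore extrapolated by $\tau$-networks, but not by the ReLU switch.

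Directions with mixed signs impose conditions of their own. Consider
$$h(x)=\max\big(0,\ \min(x_1,x_2),\ x_1^++x_2^++2x_3^-\big).$$
This trend is linear on both the positive and the negative orthant. However, it equals $1$ at $(1,1,-1)$, $(2,1,-1)$ and $(1,2,-1)$. At the first point, (1) would force $a_1=a_2=0$, so tame MLPs do not extrapolate it.

For the minimum, which describes an output limited by its scarcest input, the optimal errors can be computed exactly.

**Proposition 6.1.** *Let $d\ge2$ and $f(x)=\min_ix_i^+$. The infimum of $\|f-g\|$ over all depths and widths is as follows.*

| Networks | Optimal error | $d=2$ |
|---|---|---|
| Alternating saturation | $1$ | $1$ |
| Switch with $0<\kappa<\infty$ | $\frac{d-1}{2d-1}$ | $1/3$ |
| All tame MLPs | $\beta_d=\max_{0\le s\le1}\frac{s-s^d}{1+s}$ | $3-2\sqrt2$ |
| Min-max or $Q$-networks | $0$ | $0$ |

*Proof.* The first row follows from Proposition 3.2, with the zero network attaining the bound. The last row follows from Theorem 5.1. For the other two, let $\varepsilon=\|f-g\|<1$.

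For the switch, $g_\infty=\sum_i\alpha_ix_i$ on the closed positive orthant, with $\sum_i\alpha_i\ge1-\varepsilon$. Set the input with the smallest $\alpha_i$ to $0$ and the others to $1$. This gives $\varepsilon\ge(1-\varepsilon)(d-1)/d$, which is the stated bound. Conversely, if $|x|=1$ and $f(x)=r$, then $dr\le\sum_ix_i^+\le r+d-1$. The function $\sum_ix_i^+/(2d-1)$ therefore attains the bound, and it is extrapolated by Theorem 4.2.

For a tame MLP, apply Lemma 3.6 at $p=\mathbf 1$ and pick $i$ with $a_i\le1/d$. For $0<s<1$, let $y_i=1$ and $y_j=s^{-d}$ for $j\ne i$. Then $(y/p)^a\ge s^{1-d}$, so
$$1+\varepsilon s^{-d}\ge s^{1-d}(1-\varepsilon).$$
Rearranging and maximizing over $s$ gives $\varepsilon\ge\beta_d$. Conversely, if $|x|=1$ and $f(x)=s^d$, then $s^d\le G(x)\le s$. Hence
$$-\beta_d\le(1-\beta_d)G(x)-f(x)\le(1-\beta_d)s-s^d\le\beta_d,$$
and $(1-\beta_d)G$ is extrapolated by Theorem 3.5. ∎

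Both intermediate errors tend to $1/2$ as $d\to\infty$.

## 7. Conclusions and future works

Monotonic architectures that are equally expressive on compact sets can differ sharply in what they extrapolate. Alternating saturation gives only the zero trend. The ReLU switch gives exactly the trends with monotonic rates. Tame activations give exactly the trends that, together with their reflections, have power minorants. When a bottleneck such as a minimum must persist as all inputs grow, no added depth or width helps with tame activations, whereas min-max gates do.

These results concern expressivity and do not say which trend training selects. We also do not know whether four hidden layers are necessary in Theorem 3.5, or whether one activation can extrapolate every target at a fixed depth.

## A. Appendix: min-max gates from the activation $Q$

Let $\mathcal C$ be the set of Lipschitz functions, in any number of variables, that are limits of $Q$-networks in $\|\cdot\|$. We show that it contains every min-max network.

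**Removing the rounding.** For $t>0$ we have $Q(t)=t\,4^{-\{\log_4t\}}$, where braces denote the fractional part. A Riemann sum gives, uniformly in $t\in\mathbb R$,
$$\frac1n\sum_{j=0}^{n-1}4^{-j/n}Q(4^{j/n}t)=\Big(\int_0^14^{-s}ds+O(1/n)\Big)t^+.\tag{5}$$
Hence $t^+$, its reflection $t^-$, and the identity are limits of $Q$-networks with one hidden layer. By (4), networks can then be padded to a common depth with arbitrarily small error. It follows that $\mathcal C$ contains the monotonic affine functions and is closed under non-negative combinations, reflection and composition.

Suppose that $\phi$ is Lipschitz and homogeneous, and that for every $\eta>0$ some $Q$-network satisfies $|g(x)-Q(\phi(x))|\le\eta|x|$. Averaging the networks $4^{-j/n}g(4^{j/n}x)$ and using (5) shows that $\phi^+\in\mathcal C$. We apply this twice, with $u=Q(x_1)$ and $v=Q(x_2)$.

**Maximum.** The sum $u+v$ lies between $\max(u,v)$ and $2\max(u,v)$. Therefore $Q(u+v)=\max(u,v)=Q(\max(x_1,x_2))$, and $\max(x_1,x_2)^+\in\mathcal C$.

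**Minimum.** For $n\ge2$, set
$$z_0=u,\qquad z_{k+1}=Q\big((1-n^{-2})z_k+n^{-2}v\big).$$
The value $v$ is carried through the layers by $Q(v)=v$.

If $v\le u$, each step divides $z_k$ by $4$ until it equals $v$, so $z_n=\max(v,4^{-n}u)$. If $v>u$, then $z_k\ge u$ and $z_{k+1}\le z_k+n^{-2}v$, so $u\le z_n\le u+v/n$. In both cases,
$$|z_n-Q(\min(x_1,x_2))|\le|x|/n,$$
and $\min(x_1,x_2)^+\in\mathcal C$.

The reflections of these two functions are $\min(x_1,x_2)^-$ and $\max(x_1,x_2)^-$. Adding positive and negative parts shows that $\max$ and $\min$ belong to $\mathcal C$. By composition, so does every min-max network. ∎
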